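# WHAT EQUILIBRIUM SELECTION CAN HIDE FROM A LEARNER WITH PRIVATE SIGNALS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A learner who steers strategic receivers sees only what their equilibrium play reveals, and an adversary who selects the equilibrium can try to conceal the model. We study this problem for finite model classes in finite Markov games with short-lived receivers. Signals are unrestricted and need not carry action labels that are obedient under every model. For almost every specification of receiver payoffs, private signals achieve $O(\log T)$ regret against the worst-equilibrium oracle, whatever the transitions and the sender objective. Public signals incur linear regret on an open set of payoffs. The private guarantee holds even when identification is impossible, because concealment then forces play that causes no regret. We also determine exactly when a set of models can be concealed from all private mechanisms, provided the stage games are nondegenerate or have model-independent receiver payoffs. The obstruction is a finite object that we call a refuge. In every finite one-stage game, refuges characterize the action profiles that information alone can force with positive probability. Finally, for finite model classes with finite feedback and compact equilibrium outcome sets, we give a necessary and sufficient condition for sublinear realized regret. This last result allows far-sighted receivers and all-round obedience constraints.

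## 1 INTRODUCTION

When strategic receivers control the actions, a learner cannot choose its experiments directly. It chooses information, and the receivers play some equilibrium of the resulting game. Anonymous (2027) constructs two-stage systems in which worst-case equilibrium selection makes regret linear under public recommendations and logarithmic under private ones. The constructions use one family of coordination games and a diagnostic with strictly dominant actions. They leave open how far the power of private signals extends.

The first question is whether logarithmic regret is exceptional or typical. There is reason for pessimism. If the models share a profile that is an equilibrium in every payoff state, the selector can play it forever, and no signal makes the receivers do anything else. Yet this kind of concealment costs the learner nothing, since the same profile also bounds what a fully informed sender can guarantee. We show that, for generic payoffs, private signals can shut down every other kind.

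The second question concerns structured model classes, where models may share receiver payoffs and differ in a few transitions. Anonymous (2027) defines a selection trap by quantifying over all mechanisms. We ask how to recognize one from the payoff and transition tables. That paper also leaves open when realized regret can be sublinear, given that the selector may have to choose between hiding and doing harm (its Remark 33).

We prove three main results. The first two concern short-lived receivers and unrestricted finite signals.

**Generic logarithmic regret.** For a finite model class and almost all receiver payoffs, private signals give $O(\log T)$ realized regret for all transitions and sender objectives (Theorem 1). Public signals give linear regret on an open set of payoffs (Proposition 2).

**An exact description of what can be concealed.** For nondegenerate games, and for games with model-independent receiver payoffs, concealment from all private mechanisms is equivalent to the existence of suitable refuges (Theorem 4 and Corollary 5). The condition is decidable. In the nondegenerate case it can be checked in time polynomial in the size of the tables.

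**A criterion for realized regret.** With finitely many models, finite feedback and compact outcome sets, sublinear regret is possible exactly when every set of models has zero concealed loss (Theorem 6). This settles the question of Remark 33.

## 2 RELATED WORK

Information design under adverse selection has no direct revelation principle (Mathevet et al., 2020). Morris et al. (2024) characterize implementable outcomes in binary-action supermodular games. Gossner & Veiel (2026) give representations of rationalizable outcomes. Theorem 4 asks only which outcomes can be forced with positive probability, and answers that question for equilibrium play in every finite game.

Our mechanisms stack increasingly rare types on top of one another. This device comes from Rubinstein (1989), Lipman (2003) and Weinstein & Yildiz (2007). Chen et al. (2022) use it to study rationalizability under arbitrary payoff uncertainty. Refuges extend curb sets (Basu & Weibull, 1991) and prep sets (Voorneveld, 2004) to mixed actions, uncertain states and several models. Our closure algorithm follows Benisch et al. (2010). The additional difficulty here is that the selector may randomize among equilibria, differently in each model, while the learner sees one type profile at a time.

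Markov persuasion processes study learning with short-lived receivers (Wu et al., 2022; Bacchiocchi et al., 2025). Alanqary et al. (2026) learn unknown games from agents who respond to recommendations through a specified choice model, and Yorulmaz & Başar (2026) use payments. Bergemann et al. (2017) distinguish preferences in all equilibria by designing the game itself. Our learner can change neither the game nor the payoffs.

Testing between adversarially chosen laws is studied by Brandão et al. (2014). The condition in Theorem 6 is close in spirit to approachability with partial monitoring (Perchet, 2011). It replaces the recursion in Proposition 32 of Anonymous (2027), which characterizes the more demanding guarantee regret.

## 3 MODEL: SIGNALS, SELECTION, AND FEEDBACK

The true model $\theta$ lies in a known finite class $\Theta$. There are $T$ episodes of $H$ stages, each starting from the same state. A *node* is a pair $z=(h,s)$ of a stage and a physical state. All state and action sets are finite.

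At a node, a fresh payoff state $\omega$ is drawn from a known full-support prior $\mu$ on $\Omega$, where $|\Omega|\ge2$. The learner sees $\omega$ and sends a signal $\tau_i$ to each of $n\ge2$ receivers. They simultaneously choose $a\in A=\prod_iA_i$, and the next state has law $P_\theta(\cdot\mid z,\omega,a)$. Receiver $i$ earns $u^\theta_{i,z}(\omega,a)$ and the sender earns $v^\theta_z(\omega,a)\in[0,1]$. The learner logs physical states, payoff states, signals and actions, but no payoffs.

Receivers are *short-lived*. Each acts at one stage and knows $\theta$, the mechanism, the node and its own signal. For $H=1$, this is an ordinary Bayesian game.

A *mechanism* $\pi$ uses finitely many signals, whose law may depend on $\omega$ and on the log of the current episode. It is *public* if all receivers get the same signal. Private mechanisms are unrestricted and include the public ones. A *stage mechanism* is a finitely supported law of $(\omega,\tau)$ with marginal $\mu$.

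An equilibrium $\sigma$ of $\pi$ prescribes a Bayes–Nash equilibrium, possibly mixed, of the induced game at every node reached with positive probability. Equilibria can be constructed stage by stage. Let $j_\theta(\pi,\sigma)$ be the sender's expected episode payoff. The oracle value and realized regret are

$$
V_\theta=\sup_\pi\inf_\sigma j_\theta(\pi,\sigma),\qquad R_T=\sum_{t=1}^T\big[V_\theta-j_\theta(\pi_t,\sigma_t)\big]_+ .
$$

The supremum ranges over the architecture under study. After $\pi_t$ is announced, a selector who knows $\theta$ and the past chooses $\sigma_t$, possibly at random. To avoid measurability conditions, we let learners randomize over countably many mechanisms at each history.

Apart from having short-lived receivers, this model differs from Anonymous (2027) in one main respect: signals need not include obedient action labels. Section 6 restores both far-sighted receivers and obedience constraints.

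## 4 GENERIC LEARNABILITY UNDER PRIVATE SIGNALS

Fix a node and omit it from the notation. For actions $c,a\in A_i$ and a pure opposing profile $b$, write

$$
d_i^\theta(c,a;b)=\big(u_i^\theta(\omega,c,b)-u_i^\theta(\omega,a,b)\big)_{\omega\in\Omega}.
$$

We use two conditions on receiver payoffs.

- A stage game is **nondegenerate** if it has no non-pure mixed profile at which every receiver, in every payoff state, is indifferent among the actions in its support.
- Models $\theta\ne\theta'$ are **separated** if, for all $i$, $b$, $c\neq a$ and $c'\ne a'$, the vectors $d_i^\theta(c,a;b)$ and $d_i^{\theta'}(c',a';b)$ have no zero coordinate and are not parallel.

**Theorem 1 (Generic logarithmic regret).** *In the model of Section 3, suppose that at every node each model is nondegenerate and every two distinct models are separated. Then, for all transition kernels and sender payoffs, some private learner satisfies*

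$$
\sup_{\theta\in\Theta}\ \sup_{\text{selectors}}\ \mathbb E R_T=O(\log T).
$$

*The constant depends on the instance. The hypotheses hold for all receiver payoff tables outside a Lebesgue-null set.*

Public signals have no such guarantee.

**Proposition 2 (Public failure on an open set).** *Let $H=1$, let $\omega$ be a fair bit, and let two receivers have binary actions. Suppose that in each of two models $+$ and $-$, the receiver payoffs are at sup-distance less than $1/20$ from*

$$
\mathbf 1\{a_i=\omega\}+\tfrac12\mathbf 1\{a_1=a_2\}.
$$

*Let the models have the same transitions, and put $v^+=\mathbf 1\{a=11\}$ and $v^-=\mathbf 1\{a=00\}$. Every public learner has worst-case expected regret at least $T/8$.*

On almost all of this open set, Theorem 1 gives logarithmic private regret against a benchmark at least as large as the public one.

Theorem 1 rests on a single diagnostic. Let $E^\theta$ be the set of *strict ex post equilibria* of model $\theta$: pure profiles that are strict Nash equilibria in every payoff state. Play is *constant at $a$* if every signal of each receiver $i$ leads to $a_i$.

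**Proposition 3 (Reveal or settle).** *At a node satisfying the hypotheses of Theorem 1, there are a private stage mechanism, a constant $c_0\in(0,1]$, and statistics*

$$
\varphi^{\theta,\theta'}(\tau,a)=-\varphi^{\theta',\theta}(\tau,a)\in[-1,1]\qquad(\theta\ne\theta')
$$

*with the following property. For every $\theta\neq\theta'$ and every equilibrium under $\theta$, either*

1. *play is constant at a profile in $E^\theta\cap E^{\theta'}$, and $\varphi^{\theta,\theta'}=0$ almost surely; or*
2. $\mathbb E\,\varphi^{\theta,\theta'}\ge c_0$.

The diagnostic contains rare types whose beliefs probe the receivers' indifference thresholds. Separated models have differently oriented thresholds. Even a randomizing selector can hide the difference only by keeping all types away from every threshold, and this forces ex post play.

Such play is an equilibrium of every mechanism, including the oracle's, so it causes no regret. Any other play produces evidence at a constant rate. The learner therefore keeps running the diagnostic until the model is identified, and loses nothing if that never happens (Appendix B).

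## 5 REFUGES AND FORCED EXPERIMENT ACCESS

Separation excludes models that share receiver payoffs at some node. To cover such classes, we describe the selector's options directly. Fix a node and a nonempty $C\subseteq\Theta$.

A **$C$-refuge** is a tuple of nonempty finite sets $M_i\subseteq\Delta(A_i)$ with the following property. Against every belief on $\Omega\times M_{-i}$, some member of $M_i$ is a best response in all models of $C$ simultaneously. The refuge is *pure* if all its members are pure. It *avoids* $Z\subseteq\Omega\times A$ if there is no $(\omega,a)\in Z$ in which every $a_i$ lies in the support of a member of $M_i$.

**Theorem 4 (Refuges characterize concealment).** *Fix a finite one-stage game, a set $C$ and $Z\subseteq\Omega\times A$. Assume either*

- *(a) every model in $C$ is nondegenerate, or*
- *(b) all models in $C$ have the same receiver payoffs, with arbitrary ties allowed.*

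*Then the following are equivalent.*

1. *For every private stage mechanism there are random equilibrium selections, one for each $\theta\in C$, that induce the same law of $(\omega,\tau,a)$ and give $Z$ probability zero.*
2. *Some $C$-refuge avoids $Z$.*

*Under (a), the refuge can be taken pure, and for rational payoffs its existence can be decided in polynomial time. Under (b), one can take $|M_i|\le|A_i|$, and for rational payoffs existence is decidable.*

The first statement quantifies over arbitrarily large signal spaces and over hidden randomization. The second involves neither, and does not depend on the full-support prior.

Taking $|C|=1$ gives a statement about every finite game: **some private mechanism gives $Z$ positive probability in every equilibrium if and only if no refuge avoids $Z$.**

For example, consider the stage payoff $\mathbf 1\{a_i=\omega\}+\kappa\mathbf 1\{a_1=a_2\}$, $\kappa>0$, used by Anonymous (2027). A refuge that avoids disagreement must be $\{00\}$ or $\{11\}$. These are refuges exactly when $\kappa\ge1$. Private signals can therefore force disagreement with positive probability exactly when $\kappa<1$.

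For several stages, define *concealable* nodes backward. Every terminal node $(H+1,s)$ is concealable. At an earlier node $z$, let $Z_z$ contain the pairs $(\omega,a)$ whose transition row either differs between two models of $C$ or can lead to a node that is not concealable. Call $z$ concealable if some $C$-refuge at $z$ avoids $Z_z$.

**Corollary 5 (Identification of controlled dynamics).** *In the model of Section 3, assume (a) or (b) at each node.*

- *If the initial node is concealable, there are selectors under which every private learner has the same history law in all models of $C$.*
- *Otherwise, a fixed private mechanism and a test using $O(\log(1/\delta))$ episodes discard at least one model of $C$. When the truth is in $C$, the test retains it with probability at least $1-\delta$ against every selector.*

## 6 DECISION LEARNING WHEN CONCEALMENT IS POSSIBLE

Concealment need not cause regret. We now give the exact condition in a setting that allows any architecture and far-sighted receivers.

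Let $\Theta$ be finite, and let $\mathcal P$ be any class of mechanisms, each with a finite feedback alphabet. An equilibrium of $\pi$ under $\theta$ yields a pair $(q,\ell)$. Here $q$ is the feedback law and $\ell$ is the positive-part loss, normalized to lie in $[0,1]$. Assume that these pairs form a nonempty compact set, and let $\mathcal E^\pi_\theta$ be its convex hull.

Let $\Pi(\theta)\subseteq\mathcal P$ be the mechanisms that are obedient under $\theta$, and put $\Pi(C)=\bigcap_{\theta\in C}\Pi(\theta)$. The choice $\Pi(\theta)=\mathcal P$ is allowed. Define the **concealed loss** of $C$ by

$$
\Gamma(C)=\inf_{\pi\in\Pi(C)}\ \sup\Big\{\sum_{\theta\in C}\ell_\theta:\ \text{for some }q,\ (q,\ell_\theta)\in\mathcal E_\theta^\pi\ \text{ for all }\theta\in C\Big\},
$$

with $\sup\varnothing=0$ and $\inf\varnothing=\infty$.

**Theorem 6 (Realized-regret learnability).** *In this setting, the following are equivalent.*

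1. *There is a sequence of learners that, uniformly over models and selectors, have expected regret $o(T)$ and choose $\pi_t\in\Pi(\theta)$ in all episodes with probability $1-o(1)$.*
2. *$\Gamma(C)=0$ for every nonempty $C\subseteq\Theta$.*

For unrestricted private signals under the assumptions of Corollary 5, only sets $C$ with a concealable initial node need to be checked.

The criterion also shows that unrestricted signals are essential to Theorem 1. Suppose that in Proposition 2 every mechanism must carry action labels that are obedient under the truth. For $\pi\in\Pi(\{+,-\})$, the selector can have both models follow the labels. The sender payoffs then sum to at most one, while both oracle values are at least $5/8$ (Appendix B.3). Hence $\Gamma(\{+,-\})\ge1/4$, even with private signals.

## 7 DISCUSSION

With short-lived receivers and generic payoffs, private signals prevent the selector from both hiding the model and harming the learner for more than logarithmically many episodes. In structured classes, refuges identify what can be hidden, and concealed loss determines whether it matters.

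Three limits remain. The constant in Theorem 1 comes from a compactness argument and may be very large. The learner also uses a near-optimal mechanism for each known model, and we do not address how to compute one. Finally, Theorems 1 and 4 do not cover far-sighted receivers, and Theorem 4 does not cover games that are both degenerate and model-dependent.

## A BELIEF TOWERS

Fix a node. We build mechanisms that contain any prescribed finite family of beliefs, and then pass to a limit containing all of them.

### A.1 Finite towers and their limit

Give each receiver a *root* type $*_i$. Define

$$
\mathcal T_i^0=\{*_i\},\qquad
\mathcal T_i^{l+1}=\{*_i\}\cup\{\text{finitely supported probability measures on }\Omega\times\mathcal T_{-i}^l\},
$$

and let $\mathcal T_i=\bigcup_l\mathcal T_i^l$. The *level* of a type is the first $l$ at which it appears. A non-root type is thus a belief about the payoff state and types of lower level. We assign the root the belief $\mu\otimes\delta_{*_{-i}}$.

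A *tower* is a finite product $F=\prod_iF_i$ that contains the roots and every type in the support of one of its types. Every finite set of types lies in a tower, so towers are directed by inclusion. Write $|F|=\sum_i|F_i|$, and let $L$ be the highest level in $F$.

For small $\rho>0$, give each $(\omega,\tau)$ with $\tau\in F\setminus\{*\}$ the probability

$$
\rho^{L+1}+\sum_{i:\,\tau_i\ne *_i}\rho^{\operatorname{level}(\tau_i)}\,\tau_i(\omega,\tau_{-i}).
$$

Assign the remaining mass to the pairs $(\omega,*)$ so that the marginal is $\mu$.

As $\rho\to0$, each type's posterior converges to its assigned belief. For a root, this holds because the root profile has probability tending to one. For a type of level $l\ge1$, its own term has mass $\rho^l$, and every other term involving it is $O(\rho^{l+1})$.

Fix $\rho$ so that all posteriors are within total variation $1/|F|$ of the assigned beliefs. Call the resulting stage mechanism $\pi_F$. It has full support on $\Omega\times F$.

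Let $X=\prod_i\Delta(A_i)^{\mathcal T_i}$, which is compact in the product topology. Regard a strategy profile on $F$ as a point of $X$ by extending it arbitrarily. For a finite measure $\lambda^\theta$ on $X$, define its *action moments* by

$$
m^\theta(\tau,a)=\int\prod_i x_i(\tau_i)(a_i)\,d\lambda^\theta(x).
$$

For a random selection under $\pi_F$, this is the conditional probability of $a$ given $(\omega,\tau)$.

**Lemma 7 (Tower limit).** *For each $F$ in a cofinal family of towers and each $\theta\in C$, let $\lambda_F^\theta$ be a measure of mass at most one on the equilibria of $\pi_F$ under $\theta$. Along a subnet, these measures converge weakly to Radon measures $\lambda^\theta$ on $X$. Total masses and action moments converge. At every $x\in\operatorname{supp}\lambda^\theta$, every type best responds under $\theta$ to its assigned belief.*

*Proof.* Radon measures of mass at most one on a compact Hausdorff space form a weak-* compact set. Masses and moments are integrals of continuous functions.

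For a fixed type, the gain from its best deviation at its assigned belief is a continuous nonnegative function on $X$. Once $F$ contains the type, this gain is $O(1/|F|)$ at every equilibrium of $\pi_F$. Its integral under $\lambda^\theta$ is therefore zero, so it vanishes on the support. ∎

### A.2 Types that play pure actions

The selector may use mixed equilibria. The next lemma finds types whose actions are nevertheless pure under the whole selection.

**Lemma 8 (Purification).** *Suppose every model in $C$ is nondegenerate, and let the $\lambda^\theta$ be as in Lemma 7. There is a type profile $\tau^\circ$ such that $x(\tau^\circ)$ is pure for all $\theta\in C$ and all $x\in\operatorname{supp}\lambda^\theta$.*

*Proof.* Put $\tau^0=*$. Given $\tau^0,\dots,\tau^{l-1}$, choose $\tau_i^l$ as a belief on the finite set

$$
Y_i^l=\Omega\times\prod_{j\ne i}\{\tau_j^0,\dots,\tau_j^{l-1}\}
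$$

with the following property. For every $\theta$ and $\lambda^\theta$-almost every $x$, any two actions that tie under $\tau_i^l$ tie at every point of $Y_i^l$. For fixed $\theta$ and $x$, the beliefs violating this property form a null subset of the simplex. The condition involves finitely many coordinates of $x$, so Fubini's theorem supplies a suitable belief.

Fix $\theta$ and an $x$ in the support for which the property holds at all steps. Let $W_i^l\subseteq\mathbb R^{A_{-i}}$ be the span of the product distributions $\bigotimes_{j\ne i}x_j(\tau_j^{k_j})$ with all $k_j\le l$. These spaces increase with $l$. Put $D=\sum_i|A_{-i}|$. For some $1\le l\le D$, we have $W_i^l=W_i^{l-1}$ for every $i$.

The actions in the support of $x_i(\tau_i^l)$ are all optimal for $\tau_i^l$. They therefore tie in every payoff state against every element of $W_i^{l-1}$, and in particular against $x_{-i}(\tau^l_{-i})$. By nondegeneracy, $x(\tau^l)$ is pure.

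The actions in the support of $x_i(\tau_i^{D+1})$ tie in every payoff state against the pure profile $x_{-i}(\tau^l_{-i})$. Nondegeneracy now makes $x_i(\tau_i^{D+1})$ pure.

Take $\tau^\circ=\tau^{D+1}$. Purity is a closed condition that holds almost everywhere, so it holds on each support. ∎

## B GENERIC LEARNABILITY

### B.1 Proof of Proposition 3

Fix $\theta\ne\theta'$ and put $E=E^\theta\cap E^{\theta'}$. We show that every sufficiently large tower works for this pair. One tower then works for all pairs.

**Step 1: constant play is isolated.** Choose $\kappa\in(0,1/2)$ with the following property. For every $a^\star\in E$ and in both models, $a_i^\star$ is the unique best response to any belief that gives $a^\star_{-i}$ probability at least $1-2\kappa$. Consider only towers with $1/|F|\le\kappa$.

Suppose that in some equilibrium the root profile plays $a^\star\in E$ with probability greater than $1-\kappa$. Each root then gives $a_{-i}^\star$ probability at least $1-2\kappa$, so it plays $a_i^\star$. Induction on levels shows that every type does the same.

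For $\vartheta\in\{\theta,\theta'\}$, let $Q_F^\vartheta$ be the set of equilibria that are not constant at a profile of $E$. We have shown that these are exactly the equilibria satisfying

$$
\prod_i x_i(*_i)(a_i^\star)\le1-\kappa\qquad\text{for all }a^\star\in E. \tag{1}
$$

In particular, $Q_F^\vartheta$ is compact.

**Step 2: reduction to matching moments.** Define

$$
\Phi(x)=\Big(\prod_ix_i(\tau_i)(a_i)\Big)_{\tau\in F,\ a\notin E}.
$$

Suppose that $0\notin\operatorname{conv}\big(\Phi(Q_F^\theta)\cup-\Phi(Q_F^{\theta'})\big)$. Strict separation gives a vector $\psi$ such that $\langle\psi,\Phi\rangle$ is positive on $Q_F^\theta$ and negative on $Q_F^{\theta'}$, in both cases bounded away from zero. Put

$$
\varphi^{\theta,\theta'}(\tau,a)=\begin{cases}\psi(\tau,a)/\pi_F(\tau),&a\notin E,\\0,&a\in E.\end{cases}
$$

Its mean under $x$ is $\langle\psi,\Phi(x)\rangle$. After rescaling, it has the required properties.

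Suppose instead that the convex hull contains zero for a cofinal family of towers. For each such tower there are measures on $Q_F^\theta$ and $Q_F^{\theta'}$, of combined mass one, whose moments agree outside $E$. Lemma 7 gives limits $\lambda^\theta,\lambda^{\theta'}$ of combined mass one. They are supported on profiles satisfying (1), and

$$
m^\theta(\tau,a)=m^{\theta'}(\tau,a)\qquad\text{for all }\tau\text{ and all }a\notin E. \tag{2}
$$

We derive a contradiction.

**Step 3: a probe cannot meet a threshold.** Take $\tau^\circ$ from Lemma 8. Fix a receiver $i$ and a profile $b\in A_{-i}$, and define the compact sets

$$
X_b^\vartheta=\{x\in\operatorname{supp}\lambda^\vartheta:x_{-i}(\tau^\circ_{-i})=b\}.
$$

Let $c\in A_i$ be such that $(a,b)\notin E$ for all $a\ne c$. Let $\beta$ be a finitely supported nonnegative measure on $\Omega\times\mathcal T_{-i}$, possibly zero. For $w$ in the open orthant $O=(0,\infty)^\Omega$, let the probe type $\tau_i(w)$ be the normalization of $\beta+w\otimes\delta_{\tau^\circ_{-i}}$. Define

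$$
R^\vartheta=\{w\in O:\ c\text{ is optimal under }\vartheta\text{ for }\tau_i(w)\text{ at every }x\in X_b^\vartheta\}.
$$

If $X_b^\vartheta$ is empty, then $R^\vartheta=O$. Otherwise

$$
R^\vartheta=\{w\in O:\ \langle w,d_i^\vartheta(c,a;b)\rangle\ge k_a^\vartheta\ \text{ for all }a\ne c\}, \tag{3}
$$

where $k_a^\vartheta$ is the largest advantage of $a$ over $c$ against $\beta$ as $x$ ranges over $X_b^\vartheta$. The selector's randomization thus changes the offsets in (3), but not the normals.

We claim that

$$
\operatorname{int}R^\theta\ne\varnothing\quad\Longrightarrow\quad R^\theta=O. \tag{4}
$$

Let $w\in\operatorname{int}R^\theta$. If $X_b^\theta$ is nonempty, the inequalities in (3) are strict at $w$, so the probe plays $c$ throughout $X_b^\theta$. In either case,

$$
m^\theta\big((\tau_i(w),\tau^\circ_{-i}),(a,b)\big)=0\qquad\text{for all }a\ne c.
$$

By (2), the same moments vanish under $\theta'$. Their integrands are continuous and nonnegative, so the probe plays $c$ throughout $X_b^{\theta'}$. Hence $w\in R^{\theta'}$.

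This proves $\operatorname{int}R^\theta\subseteq R^{\theta'}$, and the same argument applies with the models exchanged. Both sets are convex and closed in $O$. If $R^\theta$ has nonempty interior, they are therefore equal.

If the common set were not $O$, it would have a facet meeting $O$. By (3), the normal of that facet would be parallel both to some $d_i^\theta(c,a;b)$ and to some $d_i^{\theta'}(c,a';b)$. This contradicts separation and proves (4).

**Step 4: the roots play an ex post equilibrium.** Fix $x\in\operatorname{supp}\lambda^\theta$ and a receiver $i$, and put $b=x_{-i}(\tau^\circ_{-i})$.

If $(c,b)\in E$ for some $c$, choose that action. It is unique by strictness. Otherwise choose any $c$ that is optimal under $\theta$ against $b$ on an open set of weights $w\in O$. In both cases $c$ is admissible in Step 3, and $R^\theta$ has nonempty interior for $\beta=0$.

By (4), $R^\theta=O$ for $\beta=0$. Thus every vector $d_i^\theta(c,a;b)$ with $a\ne c$ is nonnegative. It has no zero coordinate, so it is strictly positive.

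Now take $\beta=\delta_{(\omega,*_{-i})}$. All sufficiently large $w$ lie in the interior of (3), so again $R^\theta=O$. Letting $w\to0$ shows that $c$ is optimal against $x_{-i}(*_{-i})$ in state $\omega$. This holds for every $\omega$.

The root best responds to $\mu\otimes x_{-i}(*_{-i})$, and $\mu$ has full support. Every action in the root's support must therefore be optimal in every payoff state. Since this holds for all receivers, nondegeneracy makes $x(*)$ pure. Separated models have no ties against pure profiles, so $x(*)\in E^\theta$. Symmetrically, $x(*)\in E^{\theta'}$ for every $x\in\operatorname{supp}\lambda^{\theta'}$.

One of the two measures is nonzero, say $\lambda^\theta$. Then $m^\theta(*,a)>0$ for some $a\in E^\theta$, and (1) gives $a\notin E$. By (2), $m^{\theta'}(*,a)>0$, so $a\in E^{\theta'}$. Hence $a\in E$, a contradiction. ∎

### B.2 Proof of Theorem 1

**Genericity.** Each failure of separation is the vanishing of a nonzero polynomial in the payoffs: either a coordinate or a $2\times2$ minor.

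For nondegeneracy, fix supports $B_i$ with $d=\sum_i(|B_i|-1)\ge1$. At a given profile with these supports, indifference in every state imposes $d|\Omega|$ independent linear equations on the payoff table. Such profiles form a set of dimension $d$. The offending tables therefore form a semialgebraic set of codimension at least $d(|\Omega|-1)\ge1$. There are finitely many nodes, models and supports, so the exceptional set is null.

**The learner.** Assume $|\Theta|\ge2$, since otherwise no learning is needed. At each node, use the stage mechanism of Proposition 3 independently of the history. Let $c_0$ be the smallest of the resulting constants. Let $S^{\theta,\theta'}$ be the sum of the corresponding statistics over all visits so far, and put

$$
\eta=c_0/2,\qquad \Lambda=\log(|\Theta|T).
$$

Stop diagnosing after the first episode at whose end some $\hat\theta$ satisfies $\eta S^{\hat\theta,\theta'}>\Lambda$ for all $\theta'\ne\hat\theta$. From then on, use a mechanism whose worst-equilibrium value under $\hat\theta$ is at least $V_{\hat\theta}-1/T$.

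**Only unsettled play causes regret.** Let $\theta$ be the truth and $\sigma$ the equilibrium selected in a diagnostic episode. Call a node $z$ *settled* if $\sigma$ is constant there at a profile of $E_z^\theta$.

Any mechanism $\pi'$ has an equilibrium $\sigma'$ that uses the same constant profiles at the settled nodes. Indeed, these profiles are equilibria under every information structure, and the other nodes can be completed stage by stage.

Under $(\pi',\sigma')$ and $(\pi,\sigma)$, physical states, payoff states and actions have the same law until the first unsettled visit. Hence

$$
j_\theta(\pi',\sigma')\le j_\theta(\pi,\sigma)+H\Pr(\text{the episode has an unsettled visit}).
$$

Taking the supremum over $\pi'$ gives

$$
[V_\theta-j_\theta(\pi,\sigma)]_+\le H\,\mathbb E[\text{number of unsettled visits in the episode}]. \tag{5}
$$

**Unsettled play produces evidence.** Fix $\theta'\ne\theta$, and condition on the selector's choices and the history before a visit. In case 1 of Proposition 3, the visit is settled and its statistic is zero. In case 2, the inequality $e^{-y}\le1-y+y^2$ for $|y|\le1$ gives

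$$
\mathbb E\,e^{-\eta\varphi^{\theta,\theta'}}\le1-\eta c_0+\eta^2\le e^{-c_0^2/4}.
$$

Let $N$ count the unsettled diagnostic visits so far. Then $\exp(-\eta S^{\theta,\theta'}+c_0^2N/4)$ is a nonnegative supermartingale. By Ville's inequality and a union bound, with probability at least $1-1/T$,

$$
\eta S^{\theta,\theta'}>c_0^2N/4-\Lambda\qquad\text{at all times and for all }\theta'\ne\theta.
$$

On this event, antisymmetry prevents the learner from choosing a false model. The learner also stops by the end of the first episode in which $N\ge8\Lambda/c_0^2$. Off the event, $N\le HT$. Therefore $\mathbb EN\le8\Lambda/c_0^2+2H$.

By (5), diagnosis costs at most $H\,\mathbb EN$ in expectation. The remaining episodes cost at most $1+H$ in expectation. Thus

$$
\mathbb ER_T\le\frac{8H\log(|\Theta|T)}{c_0^2}+2H^2+H+1.\qquad∎
$$

### B.3 Proof of Proposition 2

Let $p$ be the public posterior that $\omega=1$. The perturbation changes each payoff difference by less than $1/10$.

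The sender can induce $p=4/5$ with probability $5/8$ and $p=0$ otherwise. At $p=4/5$, the unperturbed advantage of action 1 is at least $3/5-1/2=1/10$, whatever the other receiver does. So action 1 is strictly dominant, and $V_+\ge5/8$. Symmetrically, $V_-\ge5/8$.

In both models, let the selector choose $11$ when $p\ge1/2$ and $00$ otherwise. The unperturbed equilibrium margin is at least $1/2$, so this selection is valid. The learner's history has the same law under both models.

In each episode the two sender payoffs sum to one, so the two losses sum to at least $1/4$. One model therefore has expected regret at least $T/8$. ∎

## C REFUGES AND IDENTIFICATION

### C.1 Proof of Theorem 4

**A refuge conceals.** Fix a $C$-refuge avoiding $Z$ and any stage mechanism. Restrict every type of receiver $i$ to $\operatorname{conv}M_i$. By multilinearity, each type then faces a belief equivalent to one on $\Omega\times M_{-i}$.

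The strategies in $\operatorname{conv}M_i$ that are best responses in all models form a nonempty convex set, and this correspondence has a closed graph. Kakutani's theorem gives one profile that is an equilibrium in every model. It avoids $Z$. This direction uses neither (a) nor (b).

**Passing to the limit.** Conversely, assume statement 1 and apply it to every $\pi_F$. These mechanisms have full support, so Lemma 7 gives probability measures $\lambda^\theta$ with a common moment function $m$. Moreover,

$$
m(\tau,a)=0\quad\text{for all }\tau,\text{ whenever }(\omega,a)\in Z\text{ for some }\omega. \tag{6}
$$

**Case (a): choosing a seed.** Call a type *pure* if it plays a pure action at every point of every $\operatorname{supp}\lambda^\theta$. By Lemma 8, each receiver has a pure type. The joint action law of any profile of types, or of part of such a profile, is the same in all models.

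Choose a receiver $i$ and a profile $s_{-i}$ of pure types so that the support $S\subseteq A_{-i}$ of its action law is as small as possible. The minimum is taken over all receivers and all such profiles. Write $p(b)>0$ for the probability of $b\in S$.

Call a type $g$ *determined* if, for every $\theta\in C$ and $b\in S$, it plays a single pure action $f_g^\theta(b)$ throughout

$$
\{x\in\operatorname{supp}\lambda^\theta:x_{-i}(s_{-i})=b\}.
$$

The types in $s_{-i}$ are determined, and every determined type is pure.

Nondegeneracy implies that two actions cannot tie in every state against a pure profile. So, given finite nonempty sets of determined types for the opponents of a receiver, a dense set of beliefs over payoff states and those types has a unique best response for every $\theta$ and $b$. Each such belief is a determined type. In particular, receiver $i$ has a determined type $g_i$.

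**Case (a): the responses do not depend on the model.** Let $g$ be a determined type of receiver $i$. The action law at $(g,s_{-i})$ puts mass $p(b)$ on $(f_g^\theta(b),b)$. This law is common to all models, so $f_g^\theta$ does not depend on $\theta$.

Now let $g$ be a determined type of a receiver $j\ne i$. It cannot be observed together with $s_j$, so we replace the seed. Consider the profile

$$
r_{-j}=\big(g_i,(s_k)_{k\ne i,j}\big).
$$

Its action is $\chi(b)=\big(f_{g_i}(b),(b_k)_{k\ne i,j}\big)$, which does not depend on $\theta$. The profile consists of pure types, so minimality gives $|\chi(S)|\ge|S|$. Thus $\chi$ is injective.

The common action law at $(g,r_{-j})$ puts mass $p(b)$ on $(f_g^\theta(b),\chi(b))$. Since $\chi$ is injective, this law determines $f_g^\theta(b)$. Again the response does not depend on $\theta$.

**Case (a): the refuge.** Fix $b\in S$. Let $B_j$ be the set of actions $f_g(b)$ as $g$ ranges over the determined types of receiver $j$, and choose one type representing each action.

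Beliefs over payoff states and opposing representatives correspond to beliefs on $\Omega\times B_{-j}$. A dense set of them are determined types, and each of those has a best response in $B_j$ common to all models. Because $B_j$ is finite and optimality is a closed condition, every belief has such a response. So $B$ is a pure $C$-refuge.

Each profile in $B$ has moment at least $p(b)$ at its representing types. By (6), $B$ avoids $Z$.

**Case (b).** Fix $\theta\in C$ and $x\in\operatorname{supp}\lambda^\theta$. By (6), no type profile plays, under $x$, an action profile that occurs in $Z$.

Let $K_i\subseteq\Delta(\Omega\times A_{-i})$ be the convex hull of the distributions $\delta_\omega\otimes x_{-i}(\tau_{-i})$. Every point of $K_i$ is induced by a type, since every finitely supported belief is a type.

Call two actions equivalent if their payoffs agree throughout $K_i$. Inequivalent actions tie only on a proper affine subspace of the affine hull of $K_i$. Hence the points whose best responses form a single equivalence class are dense in $K_i$.

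For each class that arises in this way, choose a type inducing such a point, and put its strategy under $x$ into $M_i$. That strategy is supported on the class, and $|M_i|\le|A_i|$.

Every belief on $\Omega\times M_{-i}$ induces a point of $K_i$. By density and finiteness, one of the chosen classes is optimal there. Thus $M$ is a refuge. It avoids $Z$, and it is a $C$-refuge because the receiver payoffs agree.

**Deciding the condition.** Under (b), the existence of a refuge with $|M_i|\le|A_i|$ that avoids $Z$ is a first-order sentence over the reals. It is decidable by Tarski's theorem.

Under (a), fix $\theta_0\in C$. Starting from a pure profile $b$, repeatedly add any action that is the unique $\theta_0$-best response to some belief on the current set. Call the resulting product set $B(b)$.

Every pure $C$-refuge containing $b$ contains $B(b)$. In that case $B(b)$ is itself a $C$-refuge. Indeed, a dense set of beliefs on it have a unique $\theta_0$-best response. That response lies in $B(b)$ and must be the common response supplied by the larger refuge.

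By the same density argument, $B(b)$ is a $C$-refuge exactly when no belief on it makes an action uniquely optimal under $\theta_0$ and suboptimal in another model. Every test above is a linear feasibility problem with strict inequalities. Running these tests for all $b$, and checking avoidance of $Z$, takes polynomial time. ∎

### C.2 Proof of Corollary 5

Suppose the initial node is concealable. Proceed stage by stage, and assume that the log so far has a common law and reaches only concealable nodes. The information structure induced at each reached node is then the same in all models. Choose the common equilibrium supplied by that node's refuge.

Only transition rows shared by all models are used, and they lead to concealable nodes. The episode log therefore has a common law. Repeating this selection in every episode proves the first claim.

Now suppose the initial node is not concealable. At each node $z$ that is not concealable, use a stage mechanism for which statement 1 of Theorem 4 fails with $Z=Z_z$. Use it independently of the history, and send no information at other nodes.

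Suppose that random selections gave the episode log a common law. Condition on reaching a non-concealable node $z$ that has positive probability. In each model, play at $z$ is a mixture of stage equilibria chosen independently of the fresh state and signals. These mixtures induce a common law, so $Z_z$ has positive probability.

A row used with positive probability cannot differ between models, since the next state is logged. Hence another non-concealable node is reached with positive probability. Iterating reaches a terminal node that is not concealable, which is impossible.

The compact convex sets of possible log laws, one for each model of $C$, thus have empty intersection. For some $\eta>0$, no law is within $\ell_1$-distance $\eta$ of all of them.

Run the mechanism for $O(\log(1/\delta))$ episodes, and retain the models whose set is within $\eta$ of the empirical law. At least one model is discarded. The average conditional law lies in the true model's set. By the Azuma–Hoeffding inequality, it is within $\eta$ of the empirical law with probability at least $1-\delta$. ∎

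## D REALIZED REGRET

**Proof of Theorem 6: necessity.** Suppose $\Gamma(C)>0$, and let $\delta_T\to0$ bound the probability of an obedience failure. If $\Pi(C)$ is empty, the first mechanism fails for some model of $C$. This gives $1\le|C|\delta_T$, which is impossible for large $T$.

Otherwise, by compactness, each $\pi\in\Pi(C)$ has a law $q_\pi$ and losses with

$$
(q_\pi,\ell_\theta^\pi)\in\mathcal E_\theta^\pi\quad(\theta\in C),\qquad\sum_{\theta\in C}\ell_\theta^\pi\ge\Gamma(C).
$$

Under model $\theta$, let the selector realize this pair with fresh randomization as long as the learner stays in $\Pi(C)$.

The history up to and including the first mechanism outside $\Pi(C)$ has the same law in all models of $C$. That mechanism is disobedient in at least one of them. The probability of leaving $\Pi(C)$ by episode $T$ is therefore at most $|C|\delta_T$. Since losses are nonnegative,

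$$
\sum_{\theta\in C}\mathbb E_\theta R_T\ge\Gamma(C)\,T\,(1-|C|\delta_T).
$$

So regret is not sublinear.

**Sufficiency.** Fix $\varepsilon>0$. For each nonempty $C$, choose $\pi_C\in\Pi(C)$ whose inner supremum in the definition of $\Gamma(C)$ is at most $\varepsilon$. Let $\mathcal Q_\theta^C$ be the projection of $\mathcal E_\theta^{\pi_C}$ onto feedback laws.

There is $\eta>0$ with the following property for all $C$. Suppose a law $\hat q$ is within $\ell_1$-distance $\eta$ of $\mathcal Q_\vartheta^C$ for every $\vartheta\in C$. Then, for each $\theta\in C$,

$$
(q,\ell)\in\mathcal E_\theta^{\pi_C},\quad\|q-\hat q\|_1\le\eta\quad\Longrightarrow\quad\ell\le2\varepsilon. \tag{7}
$$

If no such $\eta$ existed, a convergent subsequence of counterexamples would give a common feedback law with one loss at least $2\varepsilon$. That contradicts the choice of $\pi_C$.

Start with $C=\Theta$, and play $\pi_C$ in blocks of $N$ episodes. After each block, retain the models $\vartheta$ for which $\mathcal Q_\vartheta^C$ is within $\eta$ of the block's empirical law. If no model remains, play arbitrarily.

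Under the truth $\theta$, each episode's conditional feedback law and conditional expected loss form a point of $\mathcal E_\theta^{\pi_C}$. By convexity, so does their average over a block.

Take $N=\lceil K_\varepsilon\log(2T)\rceil$, with $K_\varepsilon$ large enough. By the Azuma–Hoeffding inequality and a union bound, with probability at least $1-1/T$ every completed block has empirical law within $\eta$ of its average conditional law. On this event the truth is always retained, so every mechanism used is obedient.

On the same event, (7) bounds the average loss by $2\varepsilon$ in every block that eliminates no model. At most $|\Theta|-1$ blocks eliminate a model, and at most one block is incomplete. Hence

$$
\mathbb ER_T\le2\varepsilon T+|\Theta|\lceil K_\varepsilon\log(2T)\rceil+1.
$$

Let $\varepsilon=\varepsilon_T$ tend to zero slowly enough that $K_{\varepsilon_T}\log T=o(T)$. Expected regret is then $o(T)$, and the probability of an obedience failure is at most $1/T$. ∎
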